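# A Sharp Homing Threshold and a Gibbs Law for Helical Klinotaxis, with Application to 3D Source Seeking at Constant Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze a rigid body that moves at constant speed along a helix, is subject to rotational noise, and steers with a stable, perfectly adapting filter of one noise-free scalar measurement. The signal may have many peaks, but it is assumed to behave like $-\alpha\log|\mathbf p|$ at infinity, as does the logarithm of a concentration emitted by point sources. We compute an explicit number $\beta$ such that the body reaches a given ball with probability one if and only if $\alpha\beta\ge1$, and does so in finite mean time if and only if $\alpha\beta>3$. This criterion involves no small parameter, and it covers the Friedrich–Jülicher model of sperm chemotaxis without a detection threshold. We then take the high-frequency limit for helices of nonzero pitch. Without noise, the averaged flow preserves a measure, and no compact set is semi-globally practically asymptotically stable. With noise, and if the limit of $\alpha\beta$ exceeds 3, the long-run distribution of the position tends to a Gibbs law that does not depend on the noise. As an application, we obtain a constant-speed 3D source seeking algorithm that localizes the global maximum.

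## I. Introduction

Averaging explains how a vehicle can climb a gradient that it does not measure. One replaces the oscillatory system by an averaged one, finds an asymptotically stable set, and transfers its stability back. Abdelgalil, Eldesoukey and Taha [1] extended this argument to filters that are as fast as the oscillation, and applied it to a rolling vehicle inspired by sea urchin sperm (see also [2]). In a signal field $c$, their filter turns the averaged heading $\mathbf h$ according to

$$\dot{\mathbf h}=\tfrac14(\mathrm{Id}-\mathbf h\mathbf h^\top)\nabla c(\mathbf p).\tag{1}$$

Their convergence proof also uses a forward speed that oscillates in sign, with high amplitude and high frequency. Sperm cells have no such actuator. They swim at nearly constant speed and only bend their helical path, a strategy known as helical klinotaxis.

In this manuscript, we ask whether that strategy finds the source. The alignment of the helix with the gradient has been established by perturbation calculations and simulations [3]–[7], but alignment does not imply arrival. Constant-speed designs in the control literature give local results for radial fields [8], use discontinuous steering in single-peaked fields [9], or are planar [10]. We are not aware of a necessary and sufficient condition for a helical swimmer to reach its target. We give one for fields with logarithmic decay, under rotational noise and at arbitrary fixed parameters. We also show that at constant speed, equation (1) is the ray equation of geometrical optics, so it has no attractor. Noise of any strength changes this: when $e^{\beta c}$ is integrable for the limiting value of $\beta$, the high-frequency swimmer samples that density.

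The proofs combine perturbed test functions [11] with Lamperti's method for asymptotically vanishing drifts [12], [13]. The formula for $\beta$ is a linear response formula in the spirit of de Gennes' calculation for bacteria [14]. When its chiral term vanishes, our limiting diffusion is the fiber lay-down process [15], and its noise-free part is the isokinetic flow [16]. The invariant measure of these limit processes is known. What we add is its connection with klinotaxis, together with long-time theorems for the original, unaveraged system.

## II. Averaging of Noisy Helical Swimmers

Consider the Stratonovich system

$$\begin{aligned}
d\mathbf p&=\mathbf R\mathbf v\,dt,\qquad \mathbf p_s=\mathbf p+\varepsilon\mathbf R\mathbf r,\\
d\mathbf R&=\mathbf R\big(\omega\widehat{\mathbf n}+\varepsilon^{-1}(\mathbf C\mathbf y)\widehat{\mathbf k}\big)dt+\sqrt2\sum_j\mathbf R\widehat{\boldsymbol\sigma}_j\circ dW_j,\\
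\dot{\mathbf y}&=\omega\,\mathbf F(\mathbf y,c(\mathbf p_s)),
\end{aligned}\tag{2}$$

on $\mathbb R^3\times\mathrm{SO}(3)\times\mathbb R^m$. Here $\widehat{\mathbf x}\mathbf x'=\mathbf x\times\mathbf x'$, the $W_j$ are finitely many independent Brownian motions, and $\mathbf C$ is a row vector. The constant body vectors are the velocity $\mathbf v\ne0$, the unit helix axis $\mathbf n$, the steering gain $\mathbf k$, the sensor offset $\mathbf r$ (possibly zero), and the noise directions $\boldsymbol\sigma_j$.

We take $\omega\ge1$, and either $\varepsilon=\omega^{-1/2}$, as in [1], or $\varepsilon=\omega^{-1}$, which shrinks the helix without changing its shape. At fixed $\omega$, these scale factors can be absorbed into $\mathbf k$, $\mathbf r$ and $\mathbf F$. Write $\langle\mathbf p\rangle=(1+|\mathbf p|^2)^{1/2}$.

**Assumption II.1.** The maps $c$ and $\mathbf F$ are smooth, and:

1. $\nabla^jc=O(\langle\mathbf p\rangle^{-j})$ for $j=1,2,3$, and $\mathbf p^\top\nabla c=-\alpha+O(\langle\mathbf p\rangle^{-\delta})$ for some $\alpha\ge0$ and $\delta\in(0,1]$.
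2. There is $\boldsymbol\varphi\in\mathbb R^m$ with $\mathbf C\boldsymbol\varphi=0$ and $\mathbf F(\mathbf y+s\boldsymbol\varphi,c+s)=\mathbf F(\mathbf y,c)$ for all $\mathbf y,c,s$.
3. The origin is globally asymptotically stable for $\dot{\mathbf y}=\mathbf F(\mathbf y,0)$, and $\mathbf A=\partial_{\mathbf y}\mathbf F(0,0)$ is Hurwitz.
4. There is a compact set $\mathcal Z$ with the following property. For each $\omega$ and each initial state, $\mathbf y-c(\mathbf p)\boldsymbol\varphi$ is bounded and lies in $\mathcal Z$ after some time $t_0$. The bound and $t_0$ are the same for all continuous paths $\mathbf R(\cdot)$.

**Assumption II.2.** The span of the $\boldsymbol\sigma_j$ has dimension at least two and contains $\mathbf n$ and $\mathbf k$.

*Remark 1.* Item 1 does not restrict $c$ on bounded sets. It holds with $\alpha=1$ for the logarithm of a finite positive sum of smoothed Coulomb potentials. When $c$ is a log-concentration, item 2 is Weber's law in the equivariant form of [17]. Items 2–4 hold for every stable linear filter with zero static gain, and Section III verifies them for a standard nonlinear pathway. Assumption II.2 allows isotropic rotational diffusion. It also allows noise in the curvature and torsion alone.

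Let $\mathbf B=\partial_c\mathbf F(0,0)$, so that $\mathbf A\boldsymbol\varphi+\mathbf B=0$. Define

$$H(s)=\mathbf C(s\,\mathrm{Id}-\mathbf A)^{-1}\mathbf B,\qquad \tilde H(s)=H(s)/s=-\mathbf C(s\,\mathrm{Id}-\mathbf A)^{-1}\boldsymbol\varphi,$$

$$\mathbf M=-\sum_j\widehat{\boldsymbol\sigma}_j^{\,2}-\omega\widehat{\mathbf n},\qquad \mathbf m=\mathbf M^{-1}\mathbf v.$$

Under Assumption II.2, the symmetric part of $\mathbf M$ is positive definite and independent of $\omega$. Hence $\mathbf v^\top\mathbf m>0$, the vector $\mathbf m$ is bounded in $\omega$, and the rational functions $H,\tilde H$ can be evaluated at the matrix $\mathbf M/\omega$. Set

$$\beta=\frac{\Big(\mathbf r^\top H(\mathbf M/\omega)+(\omega\varepsilon)^{-1}\mathbf v^\top\tilde H(\mathbf M/\omega)\Big)(\mathbf k\times\mathbf m)}{\mathbf v^\top\mathbf m}.\tag{3}$$

**Theorem II.1.** *Let Assumptions II.1 and II.2 hold, and fix any $\omega\ge1$. Let $\mathcal B\subset\mathbb R^3$ be an open ball, take any initial state with $\mathbf p(0)\notin\overline{\mathcal B}$, and let $\tau=\inf\{t:\mathbf p(t)\in\mathcal B\}$.*

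1. *If $\alpha\beta<1$, then $|\mathbf p(t)|\to\infty$ almost surely, and $\mathbb P(\tau=\infty)>0$.*
2. *If $\alpha\beta\ge1$, then $\tau<\infty$ almost surely. Moreover, for $s>0$,*

$$\mathbb E\,\tau^s<\infty\iff 2s<\alpha\beta-1.$$

*In particular, $\mathbb E\,\tau<\infty$ if and only if $\alpha\beta>3$.*

Next, we let $\omega\to\infty$. Suppose that the axial speed $v_0=\mathbf v^\top\mathbf n$ is nonzero, and put $\iota=\lim(\omega\varepsilon)^{-1}\in\{0,1\}$. Identify the plane $\mathbf n^\perp$ with $\mathbb C$ so that $\widehat{\mathbf n}$ acts as $i$. Let $r_\perp,v_\perp,w\in\mathbb C$ be the projections of $\mathbf r$, $\mathbf v$ and $\mathbf w=\mathbf k\times\mathbf n$ on this plane. Define real numbers $a,b,\beta_\infty$ by

$$a+ib=\tfrac12\,\overline{H(i)(r_\perp-i\iota v_\perp)}\;w,\qquad \beta_\infty=2a/v_0.\tag{4}$$

Lemma D.1 shows that $\beta\to\beta_\infty$ under Assumption II.2. The reduced order averaged system on $\mathbb R^3\times S^2$ is

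$$\dot{\mathbf p}=v_0\mathbf h,\qquad \dot{\mathbf h}=a(\mathrm{Id}-\mathbf h\mathbf h^\top)\nabla c+b\,\mathbf h\times\nabla c.\tag{5}$$

We call an initial state *adapted* if $\mathbf y(0)=c(\mathbf p(0))\boldsymbol\varphi$.

**Theorem II.2.** *Let Assumption II.1 hold, let $v_0\neq0$, and let all $\boldsymbol\sigma_j=0$.*

1. *From an adapted state, $(\mathbf p,\mathbf R\mathbf n)$ converges to the solution of (5) as $\omega\to\infty$, uniformly on bounded time intervals.*
2. *The flow of (5) preserves the measure $e^{\beta_\infty c}\,d\mathbf p\,d\mathbf h$. If $b=0$, its paths are the light rays of the refractive index $e^{\beta_\infty c/2}$.*
3. *Let $\mathcal K$ be a compact subset of an open ball $\mathcal B$. For every $T>0$, there is an adapted state with $\mathbf p(0)\in\mathcal B$ such that $\mathbf p(T)\notin\mathcal K$ for all large $\omega$.*

*Consequently, no compact set of poses is singularly semi-globally practically uniformly asymptotically stable in the sense of [1].*

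**Theorem II.3.** *Let Assumptions II.1 and II.2 hold, with $v_0\ne0$ and $\alpha\beta_\infty>3$. For every bounded continuous $\psi:\mathbb R^3\to\mathbb R$ and every $\eta>0$, there is $\omega^*$ such that, for all $\omega>\omega^*$ and every initial state, almost surely*

$$\limsup_{T\to\infty}\left|\frac1T\int_0^T\psi(\mathbf p(t))\,dt-\frac{\int\psi\,e^{\beta_\infty c}\,d\mathbf p}{\int e^{\beta_\infty c}\,d\mathbf p}\right|\le\eta.$$

The proofs are in Appendices B–D.

*Remark 2.* Since $c+\alpha\log\langle\mathbf p\rangle$ is bounded, the condition $\alpha\beta_\infty>3$ is exactly the integrability of $e^{\beta_\infty c}$. Theorem II.3 does not assume a weak gradient, and its limit depends neither on the noise nor on the chiral coefficient $b$.

*Remark 3.* The definition of stability in [1] requires a convergence time that is independent of $\omega$. Theorem II.2 does not exclude a slow contraction on time scales that grow with $\omega$. Theorem II.3 gives no rate of convergence.

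## III. 3D Source Seeking

Take the vehicle and the filter of [1], but hold the forward speed at a constant $v>0$. In (2), this means that $\varepsilon=\omega^{-1/2}$ and

$$\mathbf v=v\mathbf e_1,\quad\mathbf n=\mathbf e_1,\quad\mathbf k=\kappa\mathbf e_3,\quad\mathbf r=\mathbf e_2,\quad \mathbf F=\mathbf A\mathbf y+\mathbf Bc,\tag{6}$$

$$\mathbf A=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\qquad\mathbf B=\begin{bmatrix}0\\1\end{bmatrix},\qquad\mathbf C=\begin{bmatrix}-1&1\end{bmatrix},$$

where $\kappa>0$ is a gain. The controller is linear and contains no clock. Independent white noise in the existing roll and yaw inputs satisfies Assumption II.2.

**Proposition III.1.** *Let $c$ satisfy item 1 of Assumption II.1 with $\alpha>0$, let Assumption II.2 hold, and let $\mathcal S$ be the set of global maximizers of $c$. For every $\eta>0$, there is $\kappa^*$ such that each $\kappa>\kappa^*$ admits an $\omega^*$ with the following property. For $\omega>\omega^*$ and every initial state, the vehicle (6) almost surely satisfies*

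$$\liminf_{T\to\infty}\frac1T\big|\{t\le T:\operatorname{dist}(\mathbf p(t),\mathcal S)<\eta\}\big|\ge1-\eta.$$

*Proof.* Here $H(s)=s/(1+s)^2$, so $H(i)=1/2$. Equation (4) gives $a=\kappa/4$, $b=0$ and $\beta_\infty=\kappa/(2v)$. For $\kappa=1$, this agrees with (1).

Since $c\to-\infty$ at infinity, there is $\lambda>0$ such that $c\le\max c-2\lambda$ outside the $\eta/2$-neighborhood of $\mathcal S$. The set $\{c>\max c-\lambda\}$ has positive volume, and $e^{4c/\alpha}$ is integrable. Hence the Gibbs probability of the complement of that neighborhood is $O(e^{-\lambda\beta_\infty})$, which is less than $\eta/2$ for large $\kappa$. Apply Theorem II.3, with tolerance $\eta/2$, to a continuous $\psi$ lying between the indicators of the $\eta/2$- and $\eta$-neighborhoods. ∎

*Remark 4.* The result of [1] requires a field with a single critical point and a forward speed of amplitude $2\sqrt\omega$. Proposition III.1 allows local maxima and any fixed speed, for a different class of far fields. Its conclusion concerns time averages, and by Theorem II.2 it cannot be obtained from stability of the noise-free averaged system.

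We now turn to the sperm model of Friedrich and Jülicher [5], [6], without sensing noise or a detection threshold. The speed is constant and the sensor is collocated. The curvature and torsion are affine in the output of an adaptation module. Thus $\varepsilon=\omega^{-1}$, $\mathbf r=0$, and

$$\mathbf v=v\mathbf e_1,\qquad \mathbf n=\cos\phi\,\mathbf e_1+\sin\phi\,\mathbf e_3,\qquad\mathbf k=k_\parallel\mathbf e_1+k_\perp\mathbf e_3.$$

Let $c$ be the log-concentration, $1+y_1$ the output of the module, and $e^{-y_2}$ its sensitivity. With $'=d/d(\omega t)$ and time constants $T_1,T_2>0$, the module is

$$T_1y_1'=e^{c-y_2}-1-y_1,\qquad T_2y_2'=y_1,\qquad\mathbf C\mathbf y=y_1.\tag{7}$$

**Proposition III.2.** *If $c$ satisfies item 1 of Assumption II.1, then this model satisfies items 2–4, with $H(s)=T_2s/(T_1T_2s^2+T_2s+1)$. If $\cos\phi\ne0$, then*

$$\beta_\infty=\tan\phi\,\big(k_\parallel\sin\phi-k_\perp\cos\phi\big)\,\frac{T_2^2}{(1-T_1T_2)^2+T_2^2}.\tag{8}$$

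*Proof.* Item 2 holds with $\boldsymbol\varphi=(0,1)^\top$. For $c=0$, the proper function $T_2(e^{-y_2}-1+y_2)+T_1y_1^2/2$ has derivative $-y_1^2$. LaSalle's principle and linearization give item 3 and the formula for $H$.

For item 4, write $c=c_1+c_2$ with $c_2=-\frac\alpha2\log(L^2+|\mathbf p|^2)$. Then $c_1$ is bounded, and for large $L$ we have $|c_2'|\le1/(2T_2)$ along every path and for every $\omega\geq 1$. Put $\vartheta=c_2-y_2-T_1y_1/T_2$ and $E=e^{c-y_2}$. Then

$$\vartheta'=c_2'+(1-E)/T_2,\qquad E=\exp(c_1+\vartheta+T_1y_1/T_2).$$

Since $E>0$, we have $y_1\ge\min\{y_1(0),-1\}$. By (7), this bounds $\mathbf y$ on finite intervals. Ultimate bounds follow in three steps.

- Eventually $y_1\ge-2$. Then $E$ is at least a constant times $e^\vartheta$, so $\vartheta$ is ultimately bounded above.
- The quantity $c_2-y_2=\vartheta+T_1y_1/T_2$ is then bounded above when $y_1\le1$, and it decreases at rate at least $1/(2T_2)$ when $y_1\ge1$. So it is ultimately bounded above, and hence so are $E$ and $y_1$.
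- Now $E$ is at most a constant times $e^\vartheta$. Thus $\vartheta'\ge1/(4T_2)$ when $\vartheta$ is sufficiently negative, and $\vartheta$ is ultimately bounded below.

The ultimate bounds are independent of $\omega$ and of the initial state, and all the estimates are independent of the path. This proves item 4.

Finally, take $\mathbf e_2$ as the real axis of $\mathbf n^\perp$. Then $-iv_\perp=-v\sin\phi$, $w=k_\perp\cos\phi-k_\parallel\sin\phi$ and $v_0=v\cos\phi$. Substitution in (4) gives (8). ∎

*Remark 5.* For $\varepsilon=\omega^{-1}$, the number (3) depends on the noise and on $\omega$ only through the vectors $\boldsymbol\sigma_j/\sqrt\omega$. So (8) is also the limit of $\beta$ as the noise is scaled down at fixed $\omega$. For one egg ($\alpha=1$) and weak noise, the model cell therefore arrives with probability one if (8) exceeds 1, and it may be lost forever if (8) is less than 1. The last factor in (8) is largest when $T_1T_2=1$, which tunes the pathway to the helix frequency, as advocated in [3]. A detection threshold replaces $c$ by $\log(c_b+e^c)$ with $c_b>0$. This gives $\alpha=0$, so no gain then makes arrival certain. The pathway with normalized gain proposed in [3] does not satisfy Assumption II.1 and is not covered.

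## IV. Examples

The field simulated in [1] is $c=-\log(1+|\mathbf p|^2/2)$, for which $\alpha=2$. Consider the vehicle (6) with $\kappa=1$ and isotropic noise $\boldsymbol\sigma_j=\sqrt D\,\mathbf e_j$, $j=1,2,3$. With $d=2D/\omega$, equation (3) gives

$$\alpha\beta=\frac2v\operatorname{Re}H(d+i)=\frac2v\cdot\frac{d^3+2d^2+2d+2}{(d^2+2d+2)^2}\;\longrightarrow\;\frac1v\qquad(\omega\to\infty).$$

For large $\omega$, the vehicle reaches any ball in finite mean time if $v<1/3$. It reaches the ball almost surely, but in infinite mean time, if $1/3<v<1$. It escapes to infinity if $v>1$.

The noise-free averaged system behaves differently. For $v=1/4$, the refractive index is $(1+|\mathbf p|^2/2)^{-1}$, which is Maxwell's fish-eye [24]. Every non-radial trajectory is a circle and returns to its starting point. With any $D>0$, the long-run density instead tends, as $\omega\to\infty$, to a multiple of $(1+|\mathbf p|^2/2)^{-2}$.

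For general $v$, the system (5) conserves $|\mathbf p\times\mathbf h|(1+|\mathbf p|^2/2)^{-1/(4v)}$. If $1/2<v<1$, a trajectory launched perpendicular to $\mathbf p$ therefore never comes closer to the source. At the same speeds and large $\omega$, the noisy vehicle reaches the source with probability one.

## V. Conclusion

For stable adapting pathways in fields with logarithmic decay, one explicit number decides whether a noisy helical swimmer reaches its target, and which moments of the search time are finite. The high-frequency limit of that number is the inverse temperature of the Gibbs law that the swimmer samples, whenever this law is normalizable. The noise-free limit is conservative. Rotational noise can therefore replace the oscillating speed of [1], and at high gain it makes the vehicle concentrate at the global maximum.

## Appendix A. Definitions and Standard Results

Put $\mathbf z=(\mathbf y-c(\mathbf p)\boldsymbol\varphi)/\varepsilon$, $\rho=|\mathbf p|$ and $\nu=\alpha\beta-1$. The steering term in (2) is then $(\mathbf{Cz})\widehat{\mathbf k}$. Let $\mathcal L$ be the generator of $(\mathbf p,\mathbf R,\mathbf z)$, and let $(\mathcal F_t)$ be the filtration. For functions on $\mathrm{SO}(3)$, define

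$$L_{\mathbf x}\psi(\mathbf R)=\tfrac{d}{ds}\psi(\mathbf Re^{s\widehat{\mathbf x}})\big|_{s=0},\qquad \mathcal L_0=\omega L_{\mathbf n}+\sum_jL_{\boldsymbol\sigma_j}^2.$$

Observe that $\mathcal L_0(\mathbf{Rx})=-\mathbf{RMx}$. We write $\nabla^2f[\mathbf x]=\mathbf x^\top\nabla^2f\,\mathbf x$. The letters $K$ and $\lambda$ denote positive constants that may change from line to line.

Besides Girsanov's theorem, we use the following results. The first three concern non-explosive diffusions with smooth coefficients and generator $\mathcal G=X_0+\sum X_j^2$.

- **(S1)** [18] The diffusion charges every uniform neighborhood, on a finite interval, of each path obtained by replacing the noise with a smooth control.
- **(S2)** [19, Thm. 4.9.17] A probability measure $\mu$ is invariant if $\int\mathcal G\psi\,d\mu=0$ for all $\psi\in C_c^\infty$.
- **(S3)** [20] If the $X_j$, $j\geq0$, and their iterated brackets span every tangent space, then every distributional solution of $\mathcal G^*\mu=0$ is smooth.
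- **(S4)** [21, Thm. 2.18] The arithmetic means of martingale differences that are bounded in $L^s$, for some $s>1$, tend to zero almost surely.

## Appendix B. Generator Approximation

**Lemma B.1.** *Under Assumption II.1, there is $K_0$, independent of $\omega$ and of the initial state, such that*

$$|\mathbf z(t)|\le K_0\langle\mathbf p(t)\rangle^{-1}\tag{9}$$

*for all $t\ge t_1$. The time $t_1$ is deterministic and depends on $\omega$ and the initial state. For adapted states and large $\omega$, $\mathbf z$ is bounded uniformly in $t\ge0$ and $\omega$.*

*Proof.* By item 2, the variable $\boldsymbol\xi=\varepsilon\mathbf z$ satisfies

$$\omega^{-1}\dot{\boldsymbol\xi}=\mathbf F\big(\boldsymbol\xi,c(\mathbf p_s)-c(\mathbf p)\big)-\omega^{-1}\boldsymbol\varphi\,\nabla c^\top\mathbf{Rv}.\tag{10}$$

Since $\omega^{-1}\le\varepsilon$, the right side equals $\mathbf F(\boldsymbol\xi,0)+O(\varepsilon\langle\mathbf p\rangle^{-1})$ on compact sets of $\boldsymbol\xi$. By item 3, the unforced system is exponentially stable on each ball. It therefore has a Lyapunov function with quadratic bounds on a ball containing $\mathcal Z$ [22, Thm. 4.14]. The comparison lemma gives, for $t\ge t_0$,

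$$|\boldsymbol\xi(t)|\le Ke^{-\lambda\omega(t-t_0)}|\boldsymbol\xi(t_0)|+K\varepsilon\omega\int_{t_0}^te^{-\lambda\omega(t-s)}\langle\mathbf p(s)\rangle^{-1}ds.$$

Because $\langle\mathbf p(t)\rangle\le\langle\mathbf p(s)\rangle(1+|\mathbf v|(t-s))$, the second term is at most $K\varepsilon\langle\mathbf p(t)\rangle^{-1}$. The first term is eventually smaller than $\varepsilon\langle\mathbf p(t)\rangle^{-1}$, since $\langle\mathbf p(t)\rangle$ grows at most linearly. If $\boldsymbol\xi(0)=0$ and $\omega$ is large, the same estimate keeps $\boldsymbol\xi$ in the ball from time zero and gives $|\boldsymbol\xi|\le K\varepsilon$. ∎

On the set (9), Taylor's formula applied to (10) yields

$$\dot{\mathbf z}=\omega\big(\mathbf{Az}+\mathbf u(\mathbf p,\mathbf R)+O(\varepsilon\langle\mathbf p\rangle^{-2})\big),\qquad \mathbf u=\mathbf B\,\nabla c^\top\mathbf{Rr}-(\omega\varepsilon)^{-1}\boldsymbol\varphi\,\nabla c^\top\mathbf{Rv}.\tag{11}$$

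The same expansion holds with remainder $O(\varepsilon)$ on any bounded set of $\mathbf z$. Put $D_e=\mathbf v^\top\mathbf m/3$.

**Lemma B.2.** *Let Assumptions II.1 and II.2 hold, and let $\gamma\in\mathbb R$. Let $f(\rho)$ be smooth for large $\rho$, with $f^{(j)}=O(\rho^{\gamma-j})$ for $1\le j\le4$. There is a smooth function $V_f(\mathbf p,\mathbf R,\mathbf z)$ such that, on the set (9) and for large $\rho$,*

$$V_f=f(\rho)+O(\rho^{\gamma-1}),\qquad \mathcal LV_f=D_e\Big(f''+\frac{1-\nu}{\rho}f'\Big)+O(\rho^{\gamma-2-\delta}).\tag{12}$$

*The implied constants do not depend on $\omega$.*

*Proof.* Let $\mathbf q=\mathbf p+\mathbf{Rm}$. Since $\mathbf{Mm}=\mathbf v$, its Itô equation is

$$d\mathbf q=(\mathbf{Cz})\,\mathbf R(\mathbf k\times\mathbf m)\,dt+\sqrt2\sum_j\mathbf R(\boldsymbol\sigma_j\times\mathbf m)\,dW_j.\tag{13}$$

The drift is $O(\rho^{-1})$ and the diffusion coefficients are bounded, uniformly in $\omega$. We work in the coordinates $(\mathbf q,\mathbf R,\mathbf z)$ and regard $f$ as a radial function of $\mathbf q$. Then

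$$\mathcal Lf=(\mathbf{Cz})\nabla f^\top\mathbf R(\mathbf k\times\mathbf m)+\sum_j\nabla^2f[\mathbf R(\boldsymbol\sigma_j\times\mathbf m)].$$

We first remove the term in $\mathbf z$. Define

$$\mathbf N=\int_0^\infty e^{-s\mathbf M/\omega}(\mathbf k\times\mathbf m)\,\mathbf Ce^{s\mathbf A}\,ds.$$

This matrix is bounded in $\omega$, because $\|e^{-s\mathbf M/\omega}\|\le1$. It satisfies

$$\omega^{-1}\mathbf{MN}-\mathbf{NA}=(\mathbf k\times\mathbf m)\mathbf C,$$

$$\mathbf{NB}=H(\mathbf M/\omega)(\mathbf k\times\mathbf m),\qquad\mathbf N\boldsymbol\varphi=-\tilde H(\mathbf M/\omega)(\mathbf k\times\mathbf m).$$

Let $V^{(1)}=\omega^{-1}\nabla f^\top\mathbf{RNz}$. By (11) and the first of these identities,

$$\mathcal LV^{(1)}=-(\mathbf{Cz})\nabla f^\top\mathbf R(\mathbf k\times\mathbf m)+\nabla f^\top\mathbf{RN}\mathbf u(\mathbf q,\mathbf R)+O(\rho^{\gamma-3}).$$

The remainder has two kinds of terms. Those that differentiate $\nabla f$ are $O(\rho^{\gamma-2}|\mathbf z|)$. The others come from the steering of $\mathbf R$, the remainder in (11), and the replacement of $\mathbf p$ by $\mathbf q$ in $\mathbf u$. Each of these is $\nabla f$ times $O(\rho^{-2})$. Thus $\mathcal L(f+V^{(1)})=\Phi+O(\rho^{\gamma-3})$, where

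$$\Phi(\mathbf q,\mathbf R)=\nabla f^\top\mathbf{RN}\mathbf u(\mathbf q,\mathbf R)+\sum_j\nabla^2f[\mathbf R(\boldsymbol\sigma_j\times\mathbf m)].$$

Next, we average over $\mathbf R$. The Haar mean of $\mathbf{Rx}(\mathbf{Rx}')^\top$ is $\frac13(\mathbf x^\top\mathbf x')\mathrm{Id}$. Also $\sum_j|\boldsymbol\sigma_j\times\mathbf m|^2=\mathbf m^\top\mathbf{Mm}=3D_e$. Comparison with (3) shows that the mean of $\Phi$ is

$$\bar\Phi=D_e\big(\Delta f+\beta\nabla c^\top\nabla f\big).$$

The function $\Phi-\bar\Phi$ lies in the finite-dimensional space of mean-zero polynomials of degree at most two in $\mathbf R$. This space is invariant under $\mathcal L_0$. The operators $L_{\mathbf x}$ are antisymmetric in $L^2$, and the $\boldsymbol\sigma_j$ generate $\mathfrak{so}(3)$. Hence, on this space,

$$(\psi,\mathcal L_0\psi)_{L^2}=-\sum_j\|L_{\boldsymbol\sigma_j}\psi\|^2\le-\lambda\|\psi\|^2,$$

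with $\lambda$ independent of $\omega$. So $\mathcal L_0$ has a uniformly bounded inverse there, and we set $V^{(2)}=\mathcal L_0^{-1}(\bar\Phi-\Phi)$.

The $\mathbf q$-derivatives of order $j\le2$ of its coefficients are $O(\rho^{\gamma-2-j})$. By (9) and (13), $\mathcal LV^{(2)}=\bar\Phi-\Phi+O(\rho^{\gamma-3})$. Take $V_f=f(|\mathbf q|)+V^{(1)}+V^{(2)}$. Since $f$ is radial and $D_e\beta$ is bounded, item 1 of Assumption II.1 turns $\bar\Phi$ into the expression in (12). ∎

We write $V_\gamma$ for $V_f$ when $f=\rho^\gamma$. For large $\rho$,

$$\tfrac12\rho^\gamma\le V_\gamma\le2\rho^\gamma,\qquad\mathcal LV_\gamma=\big(D_e\gamma(\gamma-\nu)+O(\rho^{-\delta})\big)\rho^{\gamma-2}.\tag{14}$$

## Appendix C. Hitting Times

Assumptions II.1 and II.2 are in force. All stopping times below are at least $t_1$, so that (9) holds.

**Lemma C.1.** *Fix $\omega$, an open ball $\mathcal B$, and $L>0$.*

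1. *There are $T,\lambda>0$ with the following property. For each finite stopping time $S$ with $\rho(S)\le L$, the conditional probability that $\mathbf p$ enters $\mathcal B$ during $[S,S+T]$ is at least $\lambda$.*
2. *If $\mathbf p(0)\notin\overline{\mathcal B}$, there is $t_2\ge t_1$ with $\mathbb P(\tau>t_2,\ \rho(t_2)>L)>0$.*

*In particular, $\limsup_{t\to\infty}\rho(t)=\infty$ almost surely.*

*Proof.* The angular drift $\omega\mathbf n+(\mathbf{Cz})\mathbf k$ is bounded and lies in the span of the $\boldsymbol\sigma_j$. On a finite interval, Girsanov's theorem removes it by an equivalent change of measure whose density has bounded second moment.

For the resulting process, the control system on $\mathrm{SO}(3)$ is driftless and bracket generating. By (S1), $\mathbf p$ follows any smooth curve of speed $|\mathbf v|$ from its initial position, to any accuracy, with positive probability. A ray directed away from $\mathcal B$ gives part 2.

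For large $T$, the probability that this process enters $\mathcal B$ by time $T$ is positive for every initial pose with $\rho\le L$. It is lower semicontinuous in the pose, so it has a positive minimum. The Cauchy–Schwarz inequality transfers this bound to the original measure, which gives part 1. The last assertion follows by applying part 1 repeatedly to a ball outside $\{\rho\le L\}$. ∎

**Lemma C.2.** *Let $0<2s<\nu$. For all large $L$ and every $L'$, there is $K$ with the following property. If $S$ is a finite stopping time with $\rho(S)\le L'$, and $\theta=\inf\{t\ge0:\rho(S+t)\le L\}$, then $\mathbb E[\theta^s\mid\mathcal F_S]\le K$. The constants are uniform over any set of $\omega$ on which $D_e$ and $\nu-2s$ are bounded away from zero.*

*Proof.* Fix $\gamma\in(2s,\nu)$ and put $\gamma'=\min\{\gamma,2\}$. By (14), for large $L$ we have $\mathcal LV_\gamma\le0$ and $\mathcal LV_{\gamma'}\le-\lambda\rho^{\gamma'-2}$ on $\{\rho\ge L\}$.

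Optional stopping for $V_\gamma$ shows that $\rho$ reaches $\ell>L'$ before $L$ with probability at most $4(L'/\ell)^\gamma$. Optional stopping for $V_{\gamma'}$ shows that the mean exit time from $\{L<\rho<\ell\}$ is at most $K\ell^2$, from any stopping time. Iterating Markov's inequality, we obtain

$$\mathbb P(\theta>t\mid\mathcal F_S)\le4(L'/\ell)^\gamma+2e^{-\lambda t/\ell^2}.$$

The choice $\ell=\sqrt t/\log t$ gives a tail of order $t^{-\gamma/2}(\log t)^\gamma$, and $\gamma/2>s$. ∎

*Proof of Theorem II.1.* Choose $L$ so large that $\mathcal B\subset\{\rho<L\}$ and that the inequalities below hold on $\{\rho\ge L\}$.

*Escape.* Let $\nu<0$ and take $\gamma\in(\nu,0)$. By (14), $V_\gamma$ is a positive supermartingale while $\rho\ge L$. From radius at least $L'$, the probability of ever returning to radius $L$ is therefore at most $4(L/L')^{|\gamma|}$. The radius is unbounded almost surely, and $L$, $L'$ may be taken arbitrarily large. Hence $\rho(t)\to\infty$. Part 2 of Lemma C.1, applied with a large $L'$, gives $\mathbb P(\tau=\infty)>0$.

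*Arrival.* Let $\nu\ge0$ and take $f=\log\log\rho$, with $\gamma=0$ in Lemma B.2. Then

$$f''+\frac{1-\nu}\rho f'=-\frac{\nu}{\rho^2\log\rho}-\frac1{\rho^2\log^2\rho},$$

which dominates the error in (12). So $V_f$ is a positive supermartingale while $\rho\ge L$, and it tends to infinity with $\rho$. The probability of reaching $\ell$ before $L$ tends to zero as $\ell\to\infty$. Since $\rho$ is unbounded almost surely, the process returns to $\{\rho\le L\}$ after every finite stopping time.

Take $T$ and $\lambda$ from Lemma C.1. Let $S_0$ be the first time after $t_1$ with $\rho\le L$, and let $S_{j+1}$ be the first such time after $S_j+T$. Then $\mathbb P(\tau>S_j)\le(1-\lambda)^j$, so $\tau<\infty$ almost surely.

*Finite moments.* Let $2s<\nu$. Lemma C.2 gives $\mathbb E S_0^s<\infty$ and

$$\mathbb E\big[(S_{j+1}-S_j)^s\,1_{\{\tau>S_j\}}\big]\le K(1-\lambda)^j.$$

We have $\tau\le S_0+\sum_j(S_{j+1}-S_j)1_{\{\tau>S_j\}}$. Minkowski's inequality, or subadditivity when $s<1$, yields $\mathbb E\tau^s<\infty$.

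*Infinite moments.* Let $\gamma=2s\ge\nu\ge0$. If $\gamma>\nu$, take $f=\rho^\gamma$. If $\gamma=\nu$, take $f=\rho^\gamma-\rho^{\gamma-\delta'}$ with $0<\delta'<\min\{\delta,\gamma\}$. In both cases, (12) gives $\mathcal LV_f\ge0$ and $0<V_f\le2\rho^\gamma$ on $\{\rho\ge L\}$.

Choose $L'$ such that the values of $V_f$ on $\{\rho\ge L'\}$ exceed those on $\{\rho=L\}$ by at least one. By Lemma C.1, with positive probability $\tau>t_2$ and $\rho(t_2)>L'$. On that event, optional stopping shows that $\rho$ reaches a large radius $\ell$ before $L$ with conditional probability at least $\ell^{-\gamma}/2$.

While $\rho\geq\ell/2$, the drift in (13) is $O(1/\ell)$ and the diffusion is bounded. By Doob's inequality, the process started at radius $\ell$ stays in $\{\rho\ge\ell/2\}$ for a time $\lambda\ell^2$ with probability at least $1/2$, if $\lambda$ is small. Hence $\mathbb P(\tau>t)\ge\lambda t^{-s}$ for large $t$, and $\mathbb E\tau^s=\infty$. ∎

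## Appendix D. The High-Frequency Limit

Let $\mathbf u_\infty$ be the function $\mathbf u$ of (11) with $(\omega\varepsilon)^{-1}$ replaced by $\iota$. The *fast flow* is

$$\mathbf p'=0,\qquad\mathbf R'=\mathbf R\widehat{\mathbf n},\qquad\mathbf z'=\mathbf{Az}+\mathbf u_\infty(\mathbf p,\mathbf R).$$

Along this flow, $(\mathbf z-\mathbf z^*)'=\mathbf A(\mathbf z-\mathbf z^*)$, where

$$\mathbf z^*(\mathbf p,\mathbf R)=\int_0^\infty e^{s\mathbf A}\mathbf u_\infty(\mathbf p,\mathbf Re^{-s\widehat{\mathbf n}})\,ds.$$

The *roll average* of a function is its mean over $\mathbf Re^{s\widehat{\mathbf n}}$, $s\in[0,2\pi]$. Put $\mathbf h=\mathbf{Rn}$ and $\bar D=\frac12\sum_j|\boldsymbol\sigma_j\times\mathbf n|^2$.

**Lemma D.1.** *Let Assumption II.1 hold, with $v_0\ne0$.*

1. *The roll average of $\big(\mathbf{Rv},(\mathbf{Cz}^*)\mathbf{Rw}\big)$ is the vector field in (5).*
2. *On functions of $\mathbf h$, the roll average of $\sum_jL_{\boldsymbol\sigma_j}^2$ is $\bar D\Delta_{S^2}$.*
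3. *Under Assumption II.2, $D_e\to v_0^2/(6\bar D)$ and $\beta\to\beta_\infty$.*

*Proof.* The roll average of $\mathbf{Rv}$ is $v_0\mathbf h$. We have $\mathbf{Cz}^*=\nabla c^\top\mathbf{Rd}$ with $\mathbf d=H(\widehat{\mathbf n})\mathbf r+\iota\tilde H(\widehat{\mathbf n})\mathbf v$. The axial part of $\mathbf d$ does not contribute, since $\mathbf{Rw}$ has zero roll average. Its transverse part is $d_\perp=H(i)(r_\perp-i\iota v_\perp)$. Let $g\in\mathbb C$ be the projection of $\mathbf R^\top\nabla c$. The mean of $\operatorname{Re}(\bar ge^{is}d_\perp)e^{is}w$ over $s$ is $\frac12\bar d_\perp wg=(a+ib)g$. This proves part 1.

For part 2, extend $\psi$ to a neighborhood of $S^2$ and compute

$$L_{\boldsymbol\sigma}^2\psi=\nabla^2\psi[\mathbf R(\boldsymbol\sigma\times\mathbf n)]+\nabla\psi^\top\mathbf R\big(\boldsymbol\sigma\times(\boldsymbol\sigma\times\mathbf n)\big).$$

The roll average is $\frac12|\boldsymbol\sigma\times\mathbf n|^2$ times $\operatorname{tr}((\mathrm{Id}-\mathbf h\mathbf h^\top)\nabla^2\psi)-2\mathbf h^\top\nabla\psi$, and the latter expression is $\Delta_{S^2}\psi$.

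For part 3, the equation $\mathbf{Mm}=\mathbf v$ and the boundedness of $\mathbf m$ give $\mathbf n\times\mathbf m=O(1/\omega)$. The axial component of the same equation then gives $\mathbf m\to v_0\mathbf n/(2\bar D)$. Also $\mathbf M/\omega\to-\widehat{\mathbf n}$. The denominator of (3) tends to $v_0^2/(2\bar D)$, and the numerator tends to

$$\frac{v_0}{2\bar D}\operatorname{Re}\big[(\bar r_\perp+i\iota\bar v_\perp)H(-i)w\big]=\frac{v_0}{2\bar D}\,2a.\qquad∎$$

*Proof of Theorem II.2.* By Lemma B.1, $\mathbf z$ is uniformly bounded. By (11),

$$\tfrac d{dt}(\mathbf z-\mathbf z^*)=\omega\big(\mathbf A(\mathbf z-\mathbf z^*)+o(1)\big),$$

so $\mathbf z-\mathbf z^*\to0$ in $L^1$ on bounded intervals. Put $\mathbf Q=\mathbf Re^{-\omega t\widehat{\mathbf n}}$. Up to this error, $(\mathbf p,\mathbf Q)$ solves a smooth system whose right side is $2\pi$-periodic in $\omega t$. Grönwall's inequality, first order averaging [23, Ch. 2] and Lemma D.1 give part 1, since $\mathbf{Qn}=\mathbf{Rn}$.

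On $S^2$, the field $(\mathrm{Id}-\mathbf h\mathbf h^\top)\nabla c$ has divergence $-2\mathbf h^\top\nabla c$, and $\mathbf h\times\nabla c$ has divergence zero. The divergence of (5) with respect to $e^{\beta_\infty c}d\mathbf p\,d\mathbf h$ is therefore

$$(\beta_\infty v_0-2a)\,\mathbf h^\top\nabla c=0.$$

If $b=0$, put $N=e^{\beta_\infty c/2}$. Then (5) gives $\frac d{dt}(N\mathbf h)=v_0\nabla N$, which is the ray equation. This proves part 2.

The set $\mathcal B\times S^2$ has larger measure than $\mathcal K\times S^2$. So the time-$T$ map of (5) sends some point of the former outside the latter, and part 3 follows from part 1. The stability notion of [1] would require all adapted states starting in $\mathcal B$ to have their position in a fixed compact neighborhood of the stable set at one time $T$, for all large $\omega$. Part 3 excludes this. ∎

*Proof of Theorem II.3.* The proof has four steps.

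*Step 1: tightness.* Fix $s>1$ with $2s<\alpha\beta_\infty-1$. By Lemma D.1, the constants of Lemma C.2 are uniform for large $\omega$. Define $S_j$ as in Appendix C, now with $T=1$, and put $\Theta_j=S_{j+1}-S_j$. Then $\Theta_j\ge1$ and $\mathbb E[\Theta_j^s\mid\mathcal F_{S_j}]\le K$.

For $\ell\ge2L$, the time spent in $\{\rho>\ell\}$ during $[S_j,S_{j+1}]$ is at most $\Theta_j1_{\{|\mathbf v|\Theta_j>\ell-L\}}$. The conditional mean of this variable is at most $K\ell^{1-s}$. By (S4), the long-run fraction of time spent in $\{\rho>\ell\}$ is almost surely at most $K\ell^{1-s}$. Here $K$ is independent of $\omega$ and of the initial state.

*Step 2: limits in time.* By Step 1 and (9), the occupation measures of $(\mathbf p,\mathbf R,\mathbf z)$ on $[0,T]$ are almost surely tight as $T\to\infty$. For $\psi\in C_c^\infty$, the martingale in Itô's formula is $o(T)$ almost surely. Using a countable dense family of such $\psi$, we see that almost surely every limit point $\mu$ satisfies

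$$\mu(|\mathbf z|\le K_0)=1,\qquad\mu(\rho>\ell)\le K\ell^{1-s}\ \ (\ell\in\mathbb N,\ \ell\geq2L),\qquad\int\mathcal L\psi\,d\mu=0\ \ (\psi\in C_c^\infty).\tag{15}$$

Any sequence of probability measures satisfying (15), with frequencies tending to infinity, is tight. It suffices to show that each of its limit points $\mu_\infty$ has a $\mathbf p$-marginal proportional to $e^{\beta_\infty c}d\mathbf p$.

*Step 3: the limit in frequency.* For $\psi\in C_c^\infty$, the function $\omega^{-1}\mathcal L\psi$ converges uniformly to the derivative of $\psi$ along the fast flow. By (S2), $\mu_\infty$ is invariant under that flow. Hence it is invariant under rolling. Moreover, the law of $\mathbf z-\mathbf z^*$ is invariant under the contractions $e^{s\mathbf A}$, so $\mathbf z=\mathbf z^*$ almost everywhere.

For a smooth, compactly supported $\psi(\mathbf p,\mathbf h)$, the expression

$$\mathcal L\psi=(\mathbf{Rv})^\top\nabla_{\mathbf p}\psi+(\mathbf{Cz})(\mathbf{Rw})^\top\nabla_{\mathbf h}\psi+\sum_jL_{\boldsymbol\sigma_j}^2\psi$$

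does not depend on $\omega$. A cutoff in $\mathbf z$ outside $\{|\mathbf z|\le K_0\}$ makes $\psi$ admissible in (15), so $\int\mathcal L\psi\,d\mu_\infty=0$. Take the roll average and apply Lemma D.1. The $(\mathbf p,\mathbf h)$-marginal of $\mu_\infty$ then annihilates $\bar{\mathcal L}\psi$, where

$$\bar{\mathcal L}=X+\bar D\Delta_{S^2}$$

and $X$ is the vector field of (5). By (S2), this marginal is invariant for the diffusion generated by $\bar{\mathcal L}$.

*Step 4: uniqueness.* The measure $e^{\beta_\infty c}d\mathbf p\,d\mathbf h$ is finite. The divergence computation above, the symmetry of $\Delta_{S^2}$ and (S2) show that it is invariant for $\bar{\mathcal L}$.

Since $\bar D>0$, the noise fields span the tangent spaces of $S^2$. Their first brackets with $X$ add the $\mathbf p$-directions orthogonal to $\mathbf h$, and their second brackets add the direction $\mathbf h$. By (S3), every invariant probability measure has a smooth density. The heading can be steered arbitrarily and $v_0\neq0$, so by (S1) every such measure has full support. Its density is therefore positive on an open dense set.

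Two such measures cannot be mutually singular. Two distinct invariant probability measures would, however, yield a mutually singular pair, namely the normalized positive and negative parts of their difference. So the Gibbs measure is the only one, and the theorem follows. ∎
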